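\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\etab}{{\bar\eta}}
\newcommand{\Cloc}{\cC^{2,1}_{\mathrm{loc}}}
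\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Consistency of the signature kernel PPDE solver]{A short proof of consistency for the signature kernel solver of path-dependent PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Pannier and Salvi on the convergence of their signature kernel solver for path-dependent PDEs (PPDEs). We regard a two-parameter family of perturbed paths as one path in a Banach algebra of $\cC^2$ functions, and take its signature in that algebra. Existence, boundedness and continuity of all the required derivatives then come from a single elementary lemma in which no derivative appears. A classical projection argument completes the proof. Differential equations for the derivatives of the signature, Gr\"onwall estimates, the Arzel\`a--Ascoli theorem and universality of the kernel are not needed. Both cases of the theorem are covered, and the domain may be bounded instead of compact.
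\end{abstract}

\maketitle

\section{Introduction}

\subsection{Path-dependent PDEs}
Conditional expectations of a diffusion solve a backward Kolmogorov equation in finitely many variables. For a Volterra process $\int_0^t K(t,r)\D W_r$, such as those driving rough volatility models, the relevant state at time~$t$ is the whole curve $s\mapsto\int_0^tK(s,r)\D W_r$, $s\ge t$. The Kolmogorov equation then becomes a path-dependent PDE (PPDE)
\[
\cL u(t,x,\gamma)=f(t,x,\gamma),\qquad u(T,x,\gamma)=\phi(T,x,\gamma),
\]
in which $\cL$ differentiates up to twice with respect to the path~$\gamma$, see~\cite{VZ,BJP}.

\subsection{Signature kernels}
The signature kernel~\cite{KO,SCFLY} compares two paths through their iterated integrals. Pannier and Salvi~\cite{PS} build from it a reproducing kernel Hilbert space (RKHS)~$\cH$ of functions of $(t,x,\gamma)$. Their solver returns the smallest element of~$\cH$ that obeys the equation at $m$ interior points and the terminal condition at $n$ further points. Their main result \cite[Theorem~4.5]{PS} is that these approximations converge to the solution, uniformly along with their derivatives, as the points fill the domain. It holds if the approximations are relatively compact and the classical solution is unique, or if the equation has exactly one solution in~$\cH$.

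Most of their proof concerns the regularity of~$\cH$. Controlled differential equations for the signature and its first two derivatives lead to six successive estimates \cite[Lemma~A.1]{PS}. These justify differentiating kernel expansions term by term \cite[Proposition~4.1]{PS}, and give a compactness criterion through the Arzel\`a--Ascoli theorem \cite[Lemma~4.7]{PS}. Universality of the kernel is also invoked.

\subsection{Contributions}
We prove the same theorem (Theorem~\ref{th:main}) without computing any derivative of a signature. The series~$S$ of iterated integrals makes sense in every unital Banach algebra, and commutes with continuous homomorphisms. Let $X^{a,b}$ be a path depending on two parameters. If $X_s$ denotes the function $(a,b)\mapsto X^{a,b}_s$, seen in an algebra of $\cC^2$ functions, then
\[
S(X^{a,b})=S(X)(a,b).
\]
The left-hand side is therefore $\cC^2$ in~$(a,b)$, and any estimate on~$S(X)$ is an estimate on all its derivatives at once. Only two facts about~$S$ are needed, its boundedness and its continuity. They show that $\cH$ embeds continuously in the space of classical solutions, and no compact embedding is required to conclude.

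We use no result of~\cite{PS}, and nothing beyond calculus, Riemann--Stieltjes integration and elementary Hilbert space theory. The proof also gives slightly more: the domain need not be compact, and a solution that is unique in~$\cH$ is approached in the norm of~$\cH$.

\subsection{Related literature}
The compactness argument of~\cite{PS} is adapted from Chen, Hosseini, Owhadi and Stuart~\cite{CHOS}, and our treatment of the relatively compact case is the closing step of both papers. The projection argument for the other case is not new either. Minimal norm collocation is described as an orthogonal projection in \cite[Chapter~16]{W}, and we follow the convergence proof of Albrecht and Iske \cite[Theorems~3.1 and~3.2]{AI}. Bacchetta, Ehring and Haasdonk~\cite{BEH} recently obtained convergence in RKHS norm for nonlinear equations. These works deal with subsets of~$\bR^d$, where the regularity of the collocation functionals is assumed or standard. Carried over to paths, their arguments would remove the Arzel\`a--Ascoli step from~\cite{PS} but would still need its signature estimates. Replacing those estimates is the purpose of this note.

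Directional derivatives of the signature kernel were studied in~\cite{LSC}. For the deeper theory of differentiability of general It\^o maps we refer to \cite[Chapter~4]{FV} and~\cite{LL,CL}. Our two preliminary lemmas are classical, and we reprove them. Lemma~\ref{lem:static} and its proof come from \cite[Lemma~4.34]{SC}. Lemma~\ref{lem:series} belongs to the theory of product integration, see~\cite{GJ} for matrices and \cite[Chapter~5]{Sl} for Banach algebras, and plays the role of the first two estimates of \cite[Lemma~A.1]{PS}. Reading regularity in a parameter off a Picard series is an old device for ODEs; \cite[Lemma~5.1]{Bo} is a recent instance for matrix developments. We have not seen it applied to the lifted signature kernel as in Proposition~\ref{prop:slice}.

\subsection{Outline}
Section~\ref{sec:PPDE} recalls the equation and the scheme. Section~\ref{sec:kernels} defines the kernel and contains the key step, Proposition~\ref{prop:slice}. The theorem is stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:outlook} mentions extensions. The two classical lemmas are proved in Appendix~\ref{sec:appendix}.

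\section{Path-dependent PDEs}\label{sec:PPDE}

The setting is that of \cite[Sections~2 and~4]{PS}. We spell out the conventions for derivatives, some of which are implicit there.

\subsection{Path spaces}
Fix $T>0$, $p>1$ and dimensions $d,e$. For a Banach space~$V$, let $\BV(V)$ be the space of continuous paths $X:[0,T]\to V$ whose total variation $\abs{X}_1$ is finite. We write $\norm{X}_1:=\norm{X_0}+\abs{X}_1$, define $\norm{X}_{p\text{-var}}$ likewise with the $p$-variation, and denote the supremum norm by~$\norm{X}_\infty$. Note that $\norm{X}_\infty\le\norm{X}_{p\text{-var}}\le\norm{X}_1$.

On the vector space $\bW:=\bR\times\bR^d\times\BV(\bR^e)$, with elements $\omega=(t,x,\gamma)$, we set
\[
\norm{\omega}_{*}:=\abs{t}+\abs{x}+\norm{\gamma}_{*}\quad\text{for }*\in\{1,\,p\text{-var},\,\infty\},\qquad
\bm d(\omega,\omega'):=\norm{\omega-\omega'}_{p\text{-var}}.
\]
A subset of $\bW$ or $\bW^3$ is called \emph{bounded} if it is so for~$\norm{\cdot}_1$. Split each path as $\gamma=(\gamma^0,\check\gamma)$, with $\gamma^0$ its first coordinate. The state space is
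\[
\Omega:=\big\{(t,x,\gamma)\in\bW:\ t\in[0,T],\ \gamma^0\text{ is strictly monotone},\ \check\gamma\text{ is constant on }[0,t]\big\}.
\]
Throughout, $\cX$ is a bounded subset of~$\Omega$ with the metric~$\bm d$. Its interior and terminal parts are $\cX^\circ:=\cX\cap\{t<T\}$ and $\partial\cX:=\cX\cap\{t=T\}$. The domains of~\cite{PS}, which are $\bm d$-compact and bounded in $1$-variation, are special cases.

\subsection{Functions on bounded variation paths}
For $\xi\in\bW$, let $D_\xi u(\omega)$ be the derivative of $a\mapsto u(\omega+a\xi)$ at zero. With $(\mathbf e_i)$ the canonical basis and $\eta\in\BV(\bR^e)$, the time, space and pathwise derivatives at $\omega=(t,x,\gamma)$ are
\begin{equation}\label{eq:directions}
\partial_t:=D_{(1,0,0)},\qquad \partial_{x_i}:=D_{(0,\mathbf e_i,0)},\qquad
\partial^\eta_\gamma:=D_{(0,0,\eta^t)},\quad\text{where }\eta^t_s:=(0,\check\eta_{s\vee t}).
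\end{equation}
The time derivative is taken from the right and is set to zero at $t=T$. The pathwise derivative is that of \cite[(2.14)]{PS}: it moves $\check\gamma$ along $\check\eta$ on $[t,T]$ and keeps the point in~$\Omega$. The triangle inequality and the uniform continuity of~$\eta$ give
\begin{equation}\label{eq:frozen}
\norm{\eta^t}_1\le\norm{\eta}_1,\qquad \lim_{t'\to t}\norm{\eta^{t'}-\eta^t}_\infty=0.
\end{equation}
The parabolic index set~$\cN$ of~\cite{PS} corresponds to the derivatives
\[
\sD:=\big\{\mathrm{id},\ \partial_t,\ \partial_{x_i},\ \partial_{x_i}\partial_{x_j},\ \partial_\gamma^\eta,\ \partial^\eta_\gamma\partial_{x_i},\ \partial^\eta_\gamma\partial_\gamma^\etab\ :\ 1\le i,j\le d\big\}
\]
and to the norm
\[
\norm{u}_\cN:=\sum_{\partial\in\sD}\sup\big\{\abs{\partial u(\omega)}:\ \omega\in\cX,\ \norm{\eta}_1\le1,\ \norm{\etab}_1\le1\big\}.
\]
Since perturbations can leave~$\cX$, functions are understood to be defined wherever the difference quotients require. The space $\cC^\cN(\cX)$ consists of the functions of finite norm such that, for all fixed $\eta,\etab$, each $\partial u$ is continuous on~$\cX$ (on $\cX^\circ$ for $\partial_tu$, given the convention at~$T$). Two functions are identified when their difference has norm zero.

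\subsection{A kernel method for PPDEs}
Let $\cL:=\sum_{\partial\in\sD}c_\partial\,\partial$, with real coefficients and fixed directions in~$\BV(\bR^e)$. Given a source term~$f$ and terminal data~$\phi$, we write the PPDE on~$\cX$ as the single equation
\begin{equation}\label{eq:PPDE}
\Lambda u=\beta\ \text{ on }\cX,\qquad\text{where}\quad
(\Lambda u,\beta):=\begin{cases}(\cL u,f)&\text{on }\cX^\circ,\\ (u,\phi)&\text{on }\partial\cX.\end{cases}
\end{equation}
For $u\in\cC^\cN(\cX)$, the function $\Lambda u$ is continuous on each of $\cX^\circ$ and~$\partial\cX$. Directional derivatives being homogeneous in their directions, there is a constant~$C_\cL$ such that
\begin{equation}\label{eq:Lambda}
\sup_{\cX}\abs{\Lambda u}\le C_\cL\norm{u}_\cN.
\end{equation}

Choose collocation points $\omega^1,\dots,\omega^m\in\cX^\circ$ and $\omega^{m+1},\dots,\omega^{m+n}\in\partial\cX$, which may all depend on~$(m,n)$. With $\cH$ the RKHS defined in the next section, $u_{m,n}$ denotes the solution of the optimal recovery problem
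\begin{equation}\label{eq:recovery}
\min_{u\in\cH}\ \norm{u}_\cH\quad\text{subject to}\quad\Lambda u(\omega^i)=\beta(\omega^i),\quad i=1,\dots,m+n.
\end{equation}
For $\omega\in\cX$, let $\omega_{m,n}$ be a collocation point nearest to~$\omega$ among those lying in the same part, $\cX^\circ$ or~$\partial\cX$, as~$\omega$. We say that the collocation points \emph{become dense} if
\begin{equation}\label{eq:dense}
\lim_{m,n\to\infty}\bm d(\omega_{m,n},\omega)=0\qquad\text{for every }\omega\in\cX.
\end{equation}

\section{Signature kernels}\label{sec:kernels}

\subsection{Classical kernels}
The construction starts from positive semidefinite kernels $k$ on $\bR^{1+d}$ and $\ell,g$ on~$\bR^e$. Their RKHSs are $\cH_k,\cH_\ell,\cH_g$, and their feature maps are
\[
\chi(y):=k(y,\cdot),\qquad\varphi(v):=\ell(v,\cdot),\qquad\psi(v):=g(v,\cdot).
\]
We keep the hypotheses of \cite[Section~3]{PS}, which Gaussian kernels satisfy.

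\begin{assumption}\label{assu}
The partial derivatives of~$g$ of order at most four in each argument exist and are bounded. The maps $\chi$ and~$\varphi$ have two derivatives, and are bounded and Lipschitz together with these derivatives.
\end{assumption}

Write $\Cloc$ for the class of $\cC^2$ maps whose derivatives of order at most two are Lipschitz on bounded sets. All we retain from Assumption~\ref{assu} is that $\chi,\varphi,\psi$ are~$\Cloc$. For~$\psi$ this is the following lemma, proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:static}
Under Assumption~\ref{assu}, the map $\psi:\bR^e\to\cH_g$ is~$\cC^3$, and hence~$\Cloc$.
\end{lemma}

\subsection{Signatures in a Banach algebra}
Let $B$ be a Banach algebra with a unit~$\bm 1$ of norm one. For $X\in\BV(B)$, define by Riemann--Stieltjes integration
\begin{equation}\label{eq:series}
I_0(X)_s:=\bm 1,\qquad I_{j+1}(X)_s:=\int_0^sI_j(X)_r\D X_r,\qquad S(X):=\sum_{j\ge0}I_j(X)_T.
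\end{equation}
The next lemma, also proved in Appendix~\ref{sec:appendix}, is our only estimate on iterated integrals.

\begin{lemma}\label{lem:series}
Let $R>0$. On the set $\{X\in\BV(B):\abs{X}_1\le R\}$, the series~$S$ converges, is bounded by~$\exp(R)$, and is uniformly continuous for~$\norm{\cdot}_\infty$.
\end{lemma}

A continuous unital homomorphism~$\pi$ between two such algebras preserves Riemann sums and limits, so
\begin{equation}\label{eq:hom}
\pi\big(S(X)\big)=S(\pi\circ X).
\end{equation}

\subsection{Product kernels}
Let $E:=\cH_k\oplus\cH_\ell\oplus\cH_g$, and let $\cF:=\bigoplus_{j\ge0}E^{\otimes j}$ be the Hilbert sum of its Hilbert tensor powers. Since $\norm{v\otimes w}=\norm{v}\norm{w}$, the subspace
\[
\cA:=\Big\{v\in\cF:\ \norm{v}_\cA:=\sum_{j\ge0}\norm{v_j}<\infty\Big\},\qquad (vw)_j:=\sum_{i=0}^jv_i\otimes w_{j-i},
\]
is a unital Banach algebra. It contains $E$ as its first level, and $\norm{\cdot}_\cF\le\norm{\cdot}_\cA$. For a path in~$E$, the series~\eqref{eq:series} computed in~$\cA$ is the usual signature. The kernel of~\cite{PS} is
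\[
\kappa\big((t,x,\gamma),(t',x',\gamma')\big):=k\big((t,x),(t',x')\big)\,\ell(\gamma_0,\gamma'_0)\,
\big\langle S\big(\psi\circ(\gamma-\gamma_0)\big),S\big(\psi\circ(\gamma'-\gamma'_0)\big)\big\rangle_\cF .
\]
Equivalently, $\kappa(\omega,\omega')=\langle\Psi(\omega),\Psi(\omega')\rangle_\cF$, where $\Psi:\bW\to\cA$ is the product
\[
\Psi(t,x,\gamma):=\chi(t,x)\,\varphi(\gamma_0)\,S\big(\psi\circ(\gamma-\gamma_0)\big).
\]
Let $\cH$ be the RKHS of $\kappa$ restricted to $\cX\times\cX$. The map $\kappa(\omega,\cdot)\mapsto\Psi(\omega)$ preserves inner products, so it identifies $\cH$ with the closed span of $\Psi(\cX)$ in~$\cF$. The reproducing property then reads
\begin{equation}\label{eq:reproducing}
h(\omega)=\langle h,\Psi(\omega)\rangle_\cF,\qquad h\in\cH.
\end{equation}
This formula extends $h$ from $\cX$ to~$\bW$, and derivatives of~$h$ refer to this extension. It is the one used in \cite[Section~4.1]{PS}, where an expansion $\sum_i\alpha_i\kappa(\omega^i,\cdot)$ is evaluated outside~$\cX$.

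\subsection{Derivatives of signature kernels}
Let $Q:=(-1,1)^2$, and let $\cB$ be the Banach space of $\cC^2$ maps $F:Q\to\cA$ for which
\[
\norm{F}_\cB:=\sum_{\abs{\nu}\le2}\frac1{\nu!}\sup_Q\norm{\partial^\nu F}_\cA<\infty,
\]
where $\nu$ runs over multi-indices. Leibniz's rule
$\frac{\partial^\nu(FG)}{\nu!}=\sum_{\lambda+\mu=\nu}\frac{\partial^\lambda F}{\lambda!}\frac{\partial^\mu G}{\mu!}$
gives $\norm{FG}_\cB\le\norm{F}_\cB\norm{G}_\cB$. Thus $\cB$ is a Banach algebra for the pointwise product, with a unit of norm one.

For any map~$F$ from a vector space to~$\cA$, we record its two-parameter perturbations in the function
\[
F^\sharp(v,w,z):Q\to\cA,\qquad (a,b)\mapsto F(v+aw+bz).
\]

\begin{proposition}\label{prop:slice}
Under Assumption~\ref{assu}, $\Psi^\sharp$ maps $\bW^3$ into~$\cB$. On each bounded subset of~$\bW^3$ it is bounded, and uniformly continuous for~$\norm{\cdot}_\infty$.
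\end{proposition}

\begin{proof}
\textbf{1)} Let $F$ be one of the $\Cloc$ maps $\chi,\varphi,\psi$. For $i+j\le2$, the chain rule gives
\[
\partial_a^i\partial_b^j\,F(v+aw+bz)=F^{(i+j)}(v+aw+bz)\big[w^{\otimes i}\otimes z^{\otimes j}\big].
\]
For $(v,w,z)$ in a bounded set, the right-hand side is bounded and Lipschitz in $(v,w,z)$, uniformly over $(a,b)\in Q$. Hence $\chi^\sharp,\varphi^\sharp,\psi^\sharp$ take values in~$\cB$ and are Lipschitz on bounded sets.

\textbf{2)} Let $(\omega,\xi,\zeta)$ range over a bounded subset of~$\bW^3$. Gather its three time-space components in a vector $y\in\bR^{3(1+d)}$ and its three paths in $\Gamma\in\BV(\bR^{3e})$, and set
\[
X_s:=\psi^\sharp(\Gamma_s-\Gamma_0)\in\cB.
\]
By Step~1, the path~$X$ is continuous, and there is a constant~$L$ such that, for any two triples in the set,
\begin{equation}\label{eq:lift}
\abs{X}_1\le L\abs{\Gamma}_1,\qquad\norm{X-X'}_\infty\le2L\norm{\Gamma-\Gamma'}_\infty.
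\end{equation}
In particular $S(X)$ is a well-defined element of~$\cB$. Evaluation at $(a,b)$ is a continuous unital homomorphism from $\cB$ to~$\cA$. It sends $X$ to $\psi\circ(\tau-\tau_0)$, where $\tau$ is the path component of $\omega+a\xi+b\zeta$. By~\eqref{eq:hom}, the following identity therefore holds at every point of~$Q$:
\[
\Psi^\sharp(\omega,\xi,\zeta)=\chi^\sharp(y)\,\varphi^\sharp(\Gamma_0)\,S(X).
\]
Each factor on the right is $\cB$-valued, bounded, and uniformly continuous in $(\omega,\xi,\zeta)$ for~$\norm{\cdot}_\infty$. For the first two this is Step~1, and for the third it is~\eqref{eq:lift} together with Lemma~\ref{lem:series} for $B=\cB$. Their product has the same properties.
\end{proof}

\section{Main theoretical results}\label{sec:main}

\subsection{Optimal recovery and well-posedness}
We first read the regularity of~$\cH$ off Proposition~\ref{prop:slice}.

\begin{proposition}\label{prop:embedding}
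Under Assumption~\ref{assu}, $\cH\subset\cC^\cN(\cX)$ and there is a constant~$C$ such that
\begin{equation}\label{eq:embedding}
\norm{h}_\cN\le C\norm{h}_\cH,\qquad h\in\cH.
\end{equation}
Moreover, there is a map $\rho:\cX\to\cH$, continuous on each of $\cX^\circ$ and~$\partial\cX$, such that
\begin{equation}\label{eq:representer}
\Lambda h(\omega)=\langle h,\rho(\omega)\rangle_\cH,\qquad h\in\cH,\ \omega\in\cX.
\end{equation}
\end{proposition}

\begin{proof}
Let $\partial\in\sD$ and $\omega\in\cX$, leaving aside $\partial_t$ at $t=T$, which is zero. Spatial and pathwise perturbations do not change~$t$, so they do not change the directions in~\eqref{eq:directions}. Consequently $\partial\Psi(\omega)$ exists and is one of
\[
F(0,0),\qquad\partial_aF(0,0),\qquad\partial_a\partial_bF(0,0),\qquad\text{where }F=\Psi^\sharp(\omega,\xi,\zeta)
\]
and $\xi,\zeta$ are directions from~\eqref{eq:directions}. These three expressions are linear contractions from $\cB$ to~$\cF$. By~\eqref{eq:frozen}, the triple $(\omega,\xi,\zeta)$ stays in a bounded set when $\omega\in\cX$ and $\norm{\eta}_1,\norm{\etab}_1$ are bounded. For fixed $\eta,\etab$, it depends continuously on~$\omega$, from $\bm d$ to~$\norm{\cdot}_\infty$. Proposition~\ref{prop:slice} thus shows that $\partial\Psi$ is continuous in~$\omega$, and bounded uniformly over $\omega\in\cX$ and $\norm{\eta}_1,\norm{\etab}_1\le1$.

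Now $\partial h=\langle h,\partial\Psi\rangle_\cF$ by~\eqref{eq:reproducing}, so the Cauchy--Schwarz inequality gives the first claim. For the second, take $\rho(\omega)$ to be the orthogonal projection of $\Lambda\Psi(\omega)$ onto~$\cH$.
\end{proof}

Set $V_{m,n}:=\operatorname{span}\{\rho(\omega^1),\dots,\rho(\omega^{m+n})\}$ and let $P_{m,n}$ be the orthogonal projection of~$\cH$ onto it. If some $v\in\cH$ meets the constraints of~\eqref{eq:recovery}, then by~\eqref{eq:representer} the admissible set is $v+V_{m,n}^\perp$. The problem then has the unique solution
\begin{equation}\label{eq:projection}
u_{m,n}=P_{m,n}v.
\end{equation}

\begin{remark}
At an interior point, $\rho(\omega^i)$ is obtained by applying $\cL$ to the first argument of~$\kappa$. The minimiser therefore need not be a combination of the functions $\kappa(\omega^i,\cdot)$, which is the form displayed in \cite[Section~2.5]{PS}. That expansion plays no part in the proof of \cite[Theorem~4.5]{PS}. There, as here, $u_{m,n}$ is the minimiser over all of~$\cH$.
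\end{remark}

\subsection{Consistency}
We can now state \cite[Theorem~4.5]{PS}, for any bounded~$\cX$ and with one added conclusion. The proof follows two comments on the hypotheses.

\begin{theorem}\label{th:main}
Let Assumption~\ref{assu} hold, and let the collocation points become dense. Suppose that at least one of the following is true:
\begin{enumerate}[(i)]
\item the family $(u_{m,n})$ is relatively compact in $\cC^\cN(\cX)$, and \eqref{eq:PPDE} has exactly one solution~$u^\star$ in $\cC^\cN(\cX)$;
\item the equation~\eqref{eq:PPDE} has exactly one solution~$u^\star$ in~$\cH$.
\end{enumerate}
Then $\norm{u_{m,n}-u^\star}_\cN\to0$ as $m,n\to\infty$. In case~(ii), we also have $\norm{u_{m,n}-u^\star}_\cH\to0$.
\end{theorem}

\textbf{On the collocation points.}
Condition~\eqref{eq:dense} holds for the initial segments of dense sequences in $\cX^\circ$ and~$\partial\cX$. It also holds for families whose fill distances in these two sets vanish, whether or not they are nested. The existence of~$u_{m,n}$ is part of hypothesis~(i). Under~(ii) it follows from~\eqref{eq:projection} with $v=u^\star$.

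\textbf{On the notion of solution.}
The PPDE of~\cite{PS} is first posed on a larger path space, with Fr\'echet derivatives. Their theorem, however, asks for uniqueness among functions on~$\cX$, as the discussion following it stresses, and their proof takes a solution on~$\cX$ to mean~\eqref{eq:PPDE}. We do the same. No continuity of $f$ or~$\phi$ has to be assumed, since $\beta=\Lambda u^\star$. Our argument for~(i) also applies unchanged if $\cC^\cN(\cX)$ is replaced by a subspace, for instance one defined by a stronger notion of differentiability.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Assume~(ii). By~\eqref{eq:projection} we have $u_{m,n}=P_{m,n}u^\star$, so $\norm{u_{m,n}-u^\star}_\cH=\dist(u^\star,V_{m,n})$. Consider
\[
M:=\Big\{h\in\cH:\ \lim_{m,n\to\infty}\dist(h,V_{m,n})=0\Big\}.
\]
This is a closed subspace, because each $\dist(\cdot,V_{m,n})$ is a seminorm bounded by~$\norm{\cdot}_\cH$. It contains $\rho(\omega)$ for every $\omega\in\cX$, because \eqref{eq:dense} and the continuity of~$\rho$ give
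\[
\dist\big(\rho(\omega),V_{m,n}\big)\le\norm{\rho(\omega)-\rho(\omega_{m,n})}_\cH\longrightarrow0.
\]
If $h\in\cH$ is orthogonal to~$M$, then $\Lambda h=0$ by~\eqref{eq:representer}. Hence $u^\star+h$ solves~\eqref{eq:PPDE}, and $h=0$ by uniqueness. It follows that $M=\cH$, and in particular $u^\star\in M$. Thus $u_{m,n}\to u^\star$ in~$\cH$, and by~\eqref{eq:embedding} also in~$\cC^\cN(\cX)$.

Assume~(i). Every sequence of indices with $m,n\to\infty$ has a subsequence along which $u_{m,n}$ converges to some $v\in\cC^\cN(\cX)$, and it suffices to show that $v=u^\star$. Fix $\omega\in\cX$. The functions $\Lambda u_{m,n}$ and $\Lambda u^\star$ agree at~$\omega_{m,n}$. Along the subsequence, the continuity of $\Lambda(v-u^\star)$ on each part of~$\cX$ and~\eqref{eq:Lambda} therefore give
\[
\abs{\Lambda(v-u^\star)(\omega)}
=\lim\abs{\Lambda(v-u^\star)(\omega_{m,n})}
=\lim\abs{\Lambda(v-u_{m,n})(\omega_{m,n})}
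\le C_\cL\lim\norm{v-u_{m,n}}_\cN=0.
\]
So $v$ solves~\eqref{eq:PPDE}, and $v=u^\star$ by uniqueness.
\end{proof}

\section{Outlook}\label{sec:outlook}
The order two plays no special role in Proposition~\ref{prop:slice}. For static feature maps of class $\cC^{q,1}_{\mathrm{loc}}$, the same proof with $\cC^q$ functions on $(-1,1)^q$ controls all derivatives up to order~$q$. Likewise, case~(ii) uses the operator only through~\eqref{eq:representer} and the continuity of~$\rho$, so the coefficients of~$\cL$ may be continuous functions on~$\cX^\circ$. Two questions raised in~\cite{PS} are not addressed here: whether (i) or~(ii) can be verified in rough volatility models, and how fast the scheme converges. Under~(ii), the second amounts to estimating $\dist(u^\star,V_{m,n})$.

\appendix

\section{Proofs of the two classical lemmas}\label{sec:appendix}

\subsection{Differentiability of the static feature map}

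\begin{proof}[Proof of Lemma~\ref{lem:static}]
The derivatives of~$g$ of order at most three in each argument have bounded partial derivatives, so they are continuous. We show by induction on $\abs{\nu}\le3$ that $\partial^\nu\psi$ exists and satisfies
\begin{equation}\label{eq:gram}
\langle\partial^\nu\psi(v),\partial^\nu\psi(w)\rangle_{\cH_g}=g_\nu(v,w):=\partial_v^\nu\partial_w^\nu g(v,w).
\end{equation}
This is enough, since expanding $\norm{\partial^\nu\psi(v)-\partial^\nu\psi(w)}^2$ then shows that $\partial^\nu\psi$ is continuous.

For $\nu=0$, \eqref{eq:gram} is the reproducing property. Suppose it holds for some $\abs{\nu}\le2$, and let $\mu:=\nu+\mathbf e_i$. The quotients $q_\ep(v):=\ep^{-1}\big(\partial^\nu\psi(v+\ep\mathbf e_i)-\partial^\nu\psi(v)\big)$ satisfy
\[
\langle q_\ep(v),q_\delta(w)\rangle_{\cH_g}=\int_0^1\!\!\int_0^1g_\mu(v+r\ep\mathbf e_i,\,w+s\delta\mathbf e_i)\D r\D s\longrightarrow g_\mu(v,w)\qquad\text{as }\ep,\delta\to0.
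\]
Taking $w=v$ gives $\norm{q_\ep(v)-q_\delta(v)}^2\to0$. Hence $q_\ep(v)$ converges, and its limit $\partial^\mu\psi(v)$ satisfies~\eqref{eq:gram}.
\end{proof}

\subsection{Boundedness and continuity of the signature}

\begin{proof}[Proof of Lemma~\ref{lem:series}]
Let $\sigma(s)\le R$ be the variation of~$X$ on~$[0,s]$. This function is continuous, so $\int_0^s\sigma^j\D\sigma=\sigma(s)^{j+1}/(j+1)$. By induction, both $\norm{I_j(X)_s}$ and the variation of $I_j(X)$ on $[0,s]$ are at most $\sigma(s)^j/j!$. The series~$S$ thus converges uniformly on $\{\abs{X}_1\le R\}$ and is bounded by~$\exp(R)$.

It remains to see that each~$I_j$ is Lipschitz for $\norm{\cdot}_\infty$ on this set. Take $X,Y$ in it and put $Z:=X-Y$. Integration by parts gives
\[
I_{j+1}(X)_s-I_{j+1}(Y)_s=\int_0^s\big(I_j(X)_r-I_j(Y)_r\big)\D X_r+\Big[I_j(Y)_r\,Z_r\Big]_{r=0}^{r=s}-\int_0^s\big(\mathrm{d}I_j(Y)_r\big)\,Z_r,
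\]
and so
\[
\norm{I_{j+1}(X)-I_{j+1}(Y)}_\infty\le R\,\norm{I_j(X)-I_j(Y)}_\infty+3\,\frac{R^j}{j!}\,\norm{X-Y}_\infty.
\]
Since $I_0$ is constant, the claim follows by induction. As a uniform limit of Lipschitz maps, $S$ is uniformly continuous.
\end{proof}

\end{document}
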